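\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sd}{\mathrm{sd}}

\title{\Large\bf Seasonal long memory from less than one cycle.\\ Sharp record lengths for processes with several periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how long a record must be before the memory parameters of a multi-seasonal fractional process can be estimated. The process is Gaussian with zero mean, and its memory parameters are positive with sum $D<1/2$. For two known periods and white noise input, the order of the critical length is found for $D$ along every sequence of periods, and for the two separate parameters whenever the ratio of the periods has a limit in $(1,\infty]$. The answer depends on rational approximations to that ratio, and it can be polynomially shorter than either period. For two typical periods of size $S$, the critical lengths are $S^{(4-4D)/(5-4D)}$ for $D$ and $S^{(8-4D)/(9-4D)}$ for the pair. For $k\ge3$ typical periods there is one critical length, $S^{(2k-4D)/(3k-1-4D)}$, and the optimal rate of estimation is obtained. The results for typical periods allow an unknown short-memory input, including any stationary ARMA process. With a logarithmic margin, $k$ and $D$ are then recovered from a vanishing fraction of one cycle even if the periods are unknown.
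\end{abstract}

\section{Introduction}

Frequently sampled series often carry several seasonal periods, and these may be as long as the available record, or longer. A standard description of persistent seasonality is
\begin{equation}\label{model}
\prod_{i=1}^k(1-B^{s_i})^{d_i}X_t=\nu_t,
\end{equation}
where $B$ is the backshift operator, $s=(s_1,\dots,s_k)$ is a vector of integer periods and $\nu_t$ has short memory. Throughout, $\nu_t$ is a zero-mean stationary Gaussian process, the record is $X_1,\dots,X_n$, and $d=(d_1,\dots,d_k)$ belongs to
\[
\cD=\{d:\ d_i>0,\ \ D=d_1+\dots+d_k<1/2\}.
\]
The sum $D$ is the memory at frequency zero.

Porter-Hudak (1990) and Ray (1993) applied such models with one and two periods. More flexible filters were studied by Hassler (1994) and Giraitis and Leipus (1995). Semiparametric inference at a seasonal frequency was developed by Arteche and Robinson (2000), and efficient likelihood inference by Palma and Chan (2005). The starting point here is Reisen, Palma, Arteche and Zamprogno (2010). They estimate two seasonal memory parameters jointly by log-periodogram regression, and their limit theory assumes that $s_1$ is a multiple of $s_2$. Later work includes Whittle estimation for aggregates with several periods (Chan and Tsai, 2012), filter estimators (Alomari et al., 2018), and finite-sample information bounds for a fixed number of moving poles (Song, 2026).

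In this literature the number of spectral poles stays fixed as $n\to\infty$, so the theory does not say how the required amount of data depends on the periods. The usual advice for seasonal models is to observe more than one full cycle (Hyndman and Kostenko, 2007). For one period and white noise input this is unavoidable, since $X_1,\dots,X_{s_1}$ are independent and identically distributed.

With several periods the situation changes. The multiplicative filter creates correlation at every integer combination of the periods, and such a combination can be a very short lag. The mechanism is the one that produces the lags $s\pm1$ in the multiplicative models of Box and Jenkins (1970). Under long memory these correlations decay only polynomially in the coefficients of the combination, and they carry enough information for consistent estimation. Nested periods produce no new lags, so the effect is absent under the divisibility assumption of Reisen et al. (2010).

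Theorem 1 gives the critical record length for two periods, which may be fixed or growing, nested or not, and shorter or longer than the record. It uses the following assumption.

\medskip
\noindent{\bf Assumption 1:} $\nu_t$ is white noise with unknown variance.
\medskip

\noindent For example, if the periods are coprime and their ratio has a limit in $(1,\infty)$, then $s_2^{8/9}$ observations suffice to estimate both parameters as $s_2\to\infty$. Theorems 2 and 3 treat any fixed number $k\ge2$ of typical periods of comparable size. They need only a semiparametric condition, which every stationary ARMA process satisfies.

\medskip
\noindent{\bf Assumption 2:} $\nu_t$ has unknown variance and a fixed unknown autocorrelation function $\varrho$, with $\sum_{|u|>x}|\varrho(u)|=O(1/x)$ as $x\to\infty$.
\medskip

Section 2 describes the covariance structure. Section 3 defines the estimators and states the theorems. Examples are given in Section 4 and conclusions in Section 5. The theorems are proved in Appendix A.

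\section{Model properties}

Fractional noise with parameter $x\in(0,1/2)$ has autocorrelation (Hosking, 1981)
\[
\rho_x(a)=\prod_{j=1}^{|a|}\frac{j-1+x}{j-x}
=\chi(x)\frac{\Gamma(|a|+x)}{\Gamma(|a|+1-x)},\qquad
\chi(x)=\frac{\Gamma(1-x)}{\Gamma(x)}.
\]
It increases with $x$ when $a\ne0$. Put $\kappa(x)=x(1-x)(1-2x)/6$. Stirling's series gives, for $a\ge1$ and uniformly in $x$,
\begin{equation}\label{stirling}
\begin{split}
\log\rho_x(a)&=\log\chi(x)+(2x-1)\log a-\kappa(x)a^{-2}+O(a^{-4}),\\
\partial_x\log\rho_x(a)&=(\log\chi)'(x)+2\log a+O(a^{-2}).
\end{split}
\end{equation}
For $a\in\Z^k$ write $|a|=\max_i|a_i|$, call $a\cdot s$ the lag of $a$, and define
\[
w_d(a)=\prod_{i=1}^k\rho_{d_i}(a_i),\qquad G_d(h)=\sum_{a\cdot s=h}w_d(a).
\]
The scale is parametrized by $\tau=\mathrm{Var}(\nu_t)\prod_i\Gamma(1-2d_i)/\Gamma(1-d_i)^2$. Under Assumption 1 the law of the record is denoted by $P_{d,\tau}$. Positive constants $c,C$ never depend on $n$ or on the periods, and are uniform on compact subsets of $\cD$. Total variation distance is denoted by $\TV$.

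\begin{prop}
Let $d,d'\in\cD$.
\begin{itemize}
\item[(a)] $0\le G_d\le C$, and under Assumption 2 the autocovariance of $X_t$ is
\begin{equation}\label{acf}
\gamma(h)=\tau\sum_{a\in\Z^k}w_d(a)\,\varrho(h-a\cdot s).
\end{equation}
In particular, $\gamma=\tau G_d$ under Assumption 1.
\item[(b)] Under Assumption 1,
\[
\TV(P_{d,\tau},P_{d',\tau})\le C\sqrt n\sum_{|a\cdot s|<n}|w_d(a)-w_{d'}(a)|.
\]
\end{itemize}
\end{prop}

\begin{proof}
(a) Each filter $(1-B^{s_i})^{-d_i}$ has nonnegative coefficients. Multiplying the series and rearranging gives $\gamma=\tau G_d$ for white noise. By H\"older's inequality with exponents $D/d_i$,
\[
G_d(h)\le G_d(0)\le C\int_{-\pi}^{\pi}|1-e^{i\lambda}|^{-2D}d\lambda.
\]
Convolution with the summable sequence $\varrho$ gives \eqref{acf}.

(b) The Gaussian Kullback--Leibler formula and Pinsker's inequality give
\begin{equation}\label{tv}
\TV\{N(0,\Sigma),N(0,\Sigma')\}\le C\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F,
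\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The spectral density of $G_d$ is at least $c$, so the eigenvalues of its Toeplitz matrices are bounded below. Finally, one diagonal with constant entry $z$ has Frobenius norm at most $\sqrt n|z|$.
\end{proof}

Now let $k=2$. For $\theta\ge1$ define
\[
A_\theta(d)=\chi(d_1)\chi(d_2)\theta^{2d_2-1},\qquad
V_\theta(d)=\kappa(d_1)+\theta^{-2}\kappa(d_2).
\]
For integers $1\le a\le b$, expansion \eqref{stirling} becomes
\begin{equation}\label{three}
\log w_d(a,b)=\log A_{b/a}(d)+(2D-2)\log a-V_{b/a}(d)\,a^{-2}+O(a^{-4}).
\end{equation}
If $as_1-bs_2$ is a short lag, then $b/a$ is close to $s_1/s_2$. To first order, a short record therefore sees only $D$ and the amplitude $A$. The next proposition shows that these two numbers leave two candidates for $d$, and that the correction $V$ decides between them.

\begin{prop}
Let $1\le\theta<\infty$.
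\begin{itemize}
\item[(a)] On each segment $d_1+d_2=D$ of $\cD$, the function $A_\theta$ has a unique maximizer. For every other point $d$ of the segment there is exactly one further point $\bar d$ on it with $A_\theta(\bar d)=A_\theta(d)$.
\item[(b)] If $\theta>1$, the map $d\mapsto(D,A_\theta(d),V_\theta(d))$ is one-to-one on $\cD$.
\end{itemize}
\end{prop}

The point $\bar d$ is called the \emph{twin} of $d$ for the ratio $\theta$, and the maximizer is its own twin. The twin is continuous in $\theta$, and a given $d$ is its own twin for at most one $\theta$.

\begin{proof}
(a) Since $(\log\Gamma)''$ is decreasing, $\log\chi$ is strictly concave on $(0,1/2)$. Hence $\log A_\theta$ is strictly concave on the segment. It tends to $-\infty$ at both ends.

(b) Put $\mu=D/2<1/4$. Let $d=(\mu-u,\mu+u)$ and $d'=(\mu-v,\mu+v)$ be twins with $u<v$. The function $F(u)=\log\{\chi(\mu-u)\chi(\mu+u)\}$ is even and strictly concave, and
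\[
F(u)-F(v)=2(v-u)\log\theta>0.
\]
Thus $|u|<v$. The function $\log\{\chi(x)/x\}=\log\Gamma(1-x)-\log\Gamma(1+x)$ is convex for $0<x<1/2$, so
\[
F(u)-F(v)\le\log\frac{\mu^2-u^2}{\mu^2-v^2}\le\frac{v^2-u^2}{\mu^2-v^2}.
\]
With $t=\tanh(\log\theta)\in(0,1)$, it follows that $u+v\ge2t(\mu^2-v^2)$. Expanding the cubic $\kappa$ at $\mu$ gives
\[
\frac{3\{V_\theta(d)-V_\theta(d')\}}{(1+\theta^{-2})(v-u)}
=\Big(\frac32-3\mu\Big)(u+v)+t\Big\{3\mu^2-3\mu+\frac12+u(u+v)+v^2\Big\}.
\]
Here $3/2-3\mu>3/4$ and $u>-1/4$. Also $3\mu^2-3\mu+1/2\ge-\mu^2$, because $(1-4\mu)(1-2\mu)\ge0$. The right side therefore exceeds $(u+v)/2-t(\mu^2-v^2)\ge0$.
\end{proof}

\section{Estimators and critical record lengths}

The sample autocovariance of a stretch $Y_1,\dots,Y_m$ at lag $h$ means the average of the available products $Y_tY_{t+|h|}$. For a zero-mean stationary Gaussian series with autocovariance $\gamma_Y$, and $|h|\le m/2$, Isserlis' formula bounds its variance by
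\begin{equation}\label{var}
\frac Cm\sum_{|u|<m}\gamma_Y(u)^2.
\end{equation}
The sample autocovariance of the whole record is written $\hat\gamma(h)$.

\subsection{Two arbitrary periods}

Let $k=2$ and let Assumption 1 hold. The known periods $s_1>s_2\ge1$ may depend on $n$ in any way. Put $\theta=s_1/s_2$, $g=\gcd(s_1,s_2)$ and
\[
h_a=\min\{|as_1-bs_2|:\ b\in\Z,\ bs_2\ne as_1\},\qquad a\ge1.
\]
One estimator is used in all regimes. It matches three groups of statistics to their expectations.
\begin{itemize}
\item[(S1)] Let $n_0=\min(n,\lfloor s_2/2\rfloor)$. For $\ell=1,2,\dots$, let $q_\ell$ be the least $a$ with $h_a\le n_0/(8\ell)$. Take the sample autocovariances of $X_1,\dots,X_{n_0}$ at the lags $jh_{q_\ell}$, $j=0,\ell,2\ell,4\ell$.
\item[(S2)] Let $n_1=\min(n,\lfloor s_1/2\rfloor)$ and $m=\lfloor n_1/(8s_2)\rfloor$, provided $m\ge1$. Take the mean squares of $X_{t+js_2}-X_t$, $j=1,2$, within the first $n_1$ observations. Take also the sample autocovariance of $\bar X_t=m^{-1}\sum_{j=0}^{m-1}X_{t+js_2}$ at lag $s_1\bmod s_2$, using the whole record.
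\item[(S3)] Take $\hat\gamma(jg)$ for $0\le jg\le n/2$.
\end{itemize}
Number these statistics $Q_1,Q_2,\dots$ in an order that does not depend on $n$ or $s$, and ignore those that are undefined. Put
\[
T(d,\tau)=\sup_i\frac{|Q_i-E_{d,\tau}Q_i|}{i\,\sd_{d,\tau}(Q_i)}.
\]
Given a compact set $K\subset\cD$, let $(\hat d,\hat\tau)$ minimize $T$ over $K\times(0,\infty)$ to within $1$. By Chebyshev's inequality,
\[
\mathcal C=\{d\in K:\ T(d,\tau)\le(2/\alpha)^{1/2}\text{ for some }\tau\}
\]
is a confidence set of level $1-\alpha$ on $K$, for every $n$ and $s$.

Fix the true $(d,\tau)$. A quantity $N$ is called a \emph{critical length} for a function $\psi(d)$ if the following statements hold as $n\to\infty$.
\begin{itemize}
\item[(U)] If $n/N\to\infty$, then for every compact $K$ containing $d$, both $|\psi(\hat d)-\psi(d)|$ and $\sup_{d'\in\mathcal C}|\psi(d')-\psi(d)|$ tend to zero in probability.
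\item[(L)] If $n/N\to0$, there are $(d'_n,\tau'_n)$ with $\TV(P_{d,\tau},P_{d'_n,\tau'_n})\to0$, such that $d'_n$ stays in a compact subset of $\cD$ and $\psi(d'_n)$ stays away from $\psi(d)$.
\end{itemize}
In case (L), no estimator is consistent under both laws, and no confidence set that is valid under both with level above $1/2$ can shrink to $\psi(d)$.

Put $M=\theta^{2-4d_2}$ and
\[
\omega_0(a)=1,\qquad \omega_1(a)=1+\frac{\log a}{\log(2\theta)},\qquad \omega_2(a)=a^2.
\]
For $i=0,1,2$ define
\begin{equation}\label{N}
N_i=\begin{cases}
\displaystyle\min_{a\ge1}\ \max\{h_a,\ Ma^{4-4D}\omega_i(a)^2\},& M\le s_2,\\[2mm]
s_1\,s_2^{-1/(2-4d_2)},& M>s_2.
\end{cases}
\end{equation}

\begin{theorem}
Let $k=2$ and $d\in\cD$, and let Assumption 1 hold.
\begin{itemize}
\item[(a)] Along every sequence of periods, $N_0$ is a critical length for $D$.
\item[(b)] If $\theta\to\infty$, or if $\theta\to\theta_0<\infty$ and $d$ is its own twin for $\theta_0$, then $N_1$ is a critical length for $(d_1,d_2)$.
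\item[(c)] If $\theta\to\theta_0\in(1,\infty)$ and $d$ is not its own twin for $\theta_0$, then $N_2$ is a critical length for $(d_1,d_2)$.
\end{itemize}
\end{theorem}

The one limiting case not covered by (b) and (c) is $\theta\to1$ with $d_1\ne d_2$, where the twin is $(d_2,d_1)$. The proof shows that the unordered pair is then estimated consistently if $n/N_1\to\infty$. The length needed to attach each parameter to its period in that case is not determined here.

\subsection{Typical periods and unknown short memory}

Let $k\ge2$ be fixed. Draw $s_1,\dots,s_k$ independently and uniformly from $\{S+1,\dots,2S\}$, and let $S\to\infty$ with $n=o(S)$. The record is thus a vanishing fraction of every cycle. Probabilities now refer to the draw as well as to the record, so the conclusions hold for all but an arbitrarily small proportion of period vectors. Put
\[
\Lambda=(S/n)^{1/(k-1)},\qquad r_n=n^{-1/2}\Lambda^{k-2D}.
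\]
The estimators are regressions of log sample autocovariances. For a single pole, such regressions on large lags appear in Robinson (1994). Here the regressors are built from the coordinates of $a$, and the lags are chosen arithmetically.

\emph{Two periods.} Label them so that $s_1>s_2$. Let $q\ge1$ be least such that $h=qs_1-ps_2$ satisfies $|h|\le n/8$ for some integer $p$. Solve the three linear equations
\begin{equation}\label{reg2}
\log\frac{|\hat\gamma(jh)|}{\hat\gamma(0)}=\log\tilde A+(2\tilde D-2)\log(jq)-\frac{\tilde V}{(jq)^2},\qquad j=1,2,4.
\end{equation}
Let $\tilde d$ be a point of $K$ at which $(D,\log A_{p/q},V_{p/q})$ is closest to $(\tilde D,\log\tilde A,\tilde V)$.

\emph{Three or more periods.} On the hyperplane $\sum_i y_i=0$, the functions $1,\log|y_1|,\dots,\log|y_k|$ are linearly independent, since any one coordinate can tend to zero while the others do not. This fails for $k=2$. Fix points $y^0,\dots,y^k$ of the hyperplane, with nonzero coordinates, such that the matrix $J=(2\log|y^j_i/y^0_i|)_{j,i=1}^k$ is invertible. Fix a small $\eta>0$ depending only on these points. Let $R\ge1/\eta$ be the least integer for which there are $a^0,\dots,a^k\in\Z^k$ with
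\begin{equation}\label{design}
|a^j\cdot s|\le n/2,\qquad \Big|\frac{a^j_is_i}{RS}-y^j_i\Big|\le\eta\quad\text{for all }i,j.
\end{equation}
Let $\tilde d$ be the least squares estimate over $K$ in the regression
\[
\log|\hat\gamma(a^j\cdot s)|=\text{constant}+\log w_d(a^j)+\text{error},\qquad j=0,\dots,k.
\]
In either case, the estimator takes an arbitrary value when it is undefined.

\begin{theorem}
Let the periods be drawn as above, and let $n=o(S)$ and $d\in K$.
\begin{itemize}
\item[(a)] Under Assumption 2, if $k\ge3$ and $r_n\to0$, then $\tilde d-d=O_P(r_n)$.
\item[(b)] Under Assumption 2, if $k=2$ and $r_n\to0$, then $\tilde D\to D$ in probability. If $\Lambda^2r_n\to0$, then also $\tilde d\to d$ in probability.
\item[(c)] These conditions, and the rate in (a), are optimal even under Assumption 1. Precisely, let $n\ge\sqrt S$ and let $e_i$ be the coordinate vectors. Then, uniformly for small $|t|$,
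\[
\TV(P_{d,\tau},P_{d+t(e_i-e_j),\tau})=O_P(|t|/r_n),\qquad
\TV(P_{d,\tau},P_{d/2,\tau})=O_P(1/r_n).
\]
If $k=2$, the twin $\bar d$ for $s_1/s_2$ stays away from $d$ in probability, and $\TV(P_{d,\tau},P_{\bar d,\tau})=O_P(1/(\Lambda^2r_n))$. For $n<\sqrt S$, all these distances tend to zero in probability.
\end{itemize}
\end{theorem}

Solving $r_n=1$ and $\Lambda^2r_n=1$ gives the following record lengths.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
\hline
number of periods& for $D$& for $d_1,\dots,d_k$\\ \hline
$k=2$& $S^{(4-4D)/(5-4D)}$& $S^{(8-4D)/(9-4D)}$\\
$k\ge3$& $S^{(2k-4D)/(3k-1-4D)}$& $S^{(2k-4D)/(3k-1-4D)}$\\ \hline
\end{tabular}
\end{center}

The last estimator uses none of $k$, $S$ and $s$. Let $\hat h$ maximize $\hat\gamma(h)$ over $\sqrt n\le h\le n/4$, and put
\[
Z=\log_2\big|\hat\gamma(\hat h)/\hat\gamma(2\hat h)\big|.
\]

\begin{theorem}
Let $k\ge2$ periods be drawn as above, let $d\in\cD$, and let Assumption 2 hold. If $n=o(S)$ and $r_n\sqrt{\log(2n)}\to0$, then $Z\to k-2D$ in probability. Hence $\lceil Z\rceil=k$ with probability tending to one, and $(\lceil Z\rceil-Z)/2$ is consistent for $D$.
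\end{theorem}

\section{Examples}

The first four examples evaluate \eqref{N}, under Assumption 1.

\emph{Nested periods.} If $s_2$ divides $s_1$, then $h_a=s_2$ for all $a$. All three lengths equal $\max\{s_2,\ s_1s_2^{-1/(2-4d_2)}\}$. The record must be of the order of the shorter cycle at least. When $s_2$ and $s_1/s_2$ both diverge, a vanishing fraction of the longer cycle suffices.

\emph{A fixed short period.} If $s_2$ is fixed, all three lengths are of order $s_1$, in agreement with the usual advice.

\emph{Coprime periods.} Let $g=1$ and let $\theta$ be bounded. By \eqref{dirichlet} below, for $1\le x\le s_2/2$ there is an $a\le s_2/x$ with $h_a\le x$. Optimizing over $x$ gives
\[
N_0=O\big(s_2^{(4-4D)/(5-4D)}\big),\qquad N_1+N_2=O\big(s_2^{(8-4D)/(9-4D)}\big).
\]
Thus typical pairs are the hardest coprime pairs, and the exponents are always below $4/5$ and $8/9$.

\emph{Nearly nested periods.} If $s_1=2s_2+1$, then $h_1=1$ and the lengths are bounded. Both parameters are estimated consistently as $n\to\infty$, however long the periods are. For $s_1=2s_2$, in contrast, the first $s_2$ observations are independent.

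\emph{Size of the correlations.} With one observation per second, the lunar and solar days are about $s_1=89428$ and $s_2=86400$. For $d_1=d_2=0.2$, the leading terms of $G_d$ at the lags $3028$ and $6056$ are $1/16$ and $1/36$. Half a day of data has $n^{-1/2}\approx0.005$. For quarterly and monthly periods, less than one cycle is far too little data to detect correlations of this size.

\emph{Seasonal short memory.} Replace the filter in \eqref{model} by $\prod_i(1-\phi_iB^{s_i})$, with fixed $|\phi_i|<1$ and white noise input. The weights become $\prod_i\phi_i^{|a_i|}$. Draw the periods as in Section 3.2 and let $n=o(S/\log^{k-1}S)$. By Lemma 1(a) below, for any fixed $L$ and with probability tending to one, every $a\ne0$ with $|a\cdot s|<n$ has $|a|>L\log S$. For large $L$, \eqref{tv} then shows that the record is indistinguishable from white noise. The polynomial saving in Theorem 2 is therefore due to long memory.

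\section{Conclusions}

The amount of data needed to estimate several seasonal memory parameters depends on the arithmetic of the periods as well as on their size. For two periods and white noise input, \eqref{N} gives its order, apart from the labelling problem when $s_1/s_2\to1$. For typical periods, a vanishing fraction of one cycle suffices without a model for the short memory. Two periods are then exceptional, because the total memory becomes estimable polynomially earlier than its two components. The results are asymptotic and rely on the multiplicative form of \eqref{model}. No simulation study is reported, and efficient constants remain open.

\section*{APPENDIX A}

By a change of scale, the true $\tau$ is taken to be $1$. A prime marks a quantity evaluated at $d'$.

\subsection*{Proof of Theorem 1}

Write $N,\omega$ for the relevant $N_i,\omega_i$, and put $u_i=s_i/g$ and $\beta=2-4d_2$. Note that $1\le N\le s_2$ if $M\le s_2$, and that $s_2<N\le s_1$ otherwise. In this proof the pair $(a,b)$ has lag $as_1-bs_2$.

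Two facts are used repeatedly. First, let $0<x\le s_2/2$, and suppose that there is a least $q$ with $h_q\le x$. Then
\begin{equation}\label{dirichlet}
q\le\min(u_2,\ s_2/x).
\end{equation}
Indeed, $h_a$ has period $u_2$. Dirichlet's theorem gives $1\le a\le s_2/x$ with $as_1$ within $x$ of a multiple of $s_2$. Either $h_a\le x$ or $u_2$ divides $a$, and in both cases $q\le a$.

Second, write $G_d=G^0+G^1$, where $G^0$ collects the terms with $a=0$. Thus $G^0(bs_2)=\rho_{d_2}(b)$, and $G^0$ vanishes at other lags. If $a\ne0$ and $|as_1-bs_2|\le s_1/2$, then $|b|\asymp|a|\theta$, and so $w_d(a,b)\asymp M^{-1/2}|a|^{2D-2}$. Each $a$ occurs once among $s_2$ consecutive lags. Hence
\begin{equation}\label{window}
\sum_{h\in\mathcal I}G^1(h)\le CM^{-1/2}
\end{equation}
for every set $\mathcal I$ of at most $s_2$ consecutive integers in $[-s_1/2,s_1/2]$.

\medskip
\noindent{\bf Statement (L) when $M\le s_2$.} Eventually $n<N$ and $n\le s_2/2$. If no $h_a$ is at most $n$, the record is white noise for every $d'$, and a suitable $\tau'$ makes the two laws equal. Otherwise let $q$ be least with $h_q\le n$. By \eqref{N},
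\[
Mq^{4-4D}\omega(q)^2\ge N.
\]
Let $\mathcal B$ be the set of nonzero pairs with lag in $[-n,n]$. Each member has $|a|\ge q$; for lag zero this follows from $u_2\ge q$. The difference of two distinct members with lags of the same sign is again a member. Therefore
\begin{equation}\label{sep}
\sum_{\mathcal B}(|a|/q)^{-\xi}\le C_\xi\qquad(\xi>1).
\end{equation}
By \eqref{dirichlet}, members of $\mathcal B$ satisfy $|b/(a\theta)-1|\le n/(qs_1)\le\min(q^{-2},1/2)$. So \eqref{three} gives
\begin{equation}\label{first}
\log w_d(a,b)=\log A_\theta(d)+(2D-2)\log|a|+O(q^{-2}).
\end{equation}
By Proposition 1(b), it suffices to find a separated $d'$ with
\begin{equation}\label{goal}
\sum_{\mathcal B}|w_{d'}-w_d|\le CM^{-1/2}q^{2D-2}/\omega(q),
\end{equation}
since the total variation distance is then at most $C(n/N)^{1/2}$.

In (a), take $d'=(d_1/2,d_2)$. Then $0\le w_{d'}\le w_d$, and \eqref{goal} follows from \eqref{sep} and \eqref{first}.

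In (c), take the twin of $d$ for the current ratio $\theta$. It converges to the twin for $\theta_0$. By \eqref{first}, $|w_{d'}-w_d|\le Cq^{-2}w_d$ on $\mathcal B$, which gives \eqref{goal}.

In (b), it is enough to consider subsequences on which $\omega(q)$ is bounded or diverges. If it is bounded, use the choice made in (a). If it diverges, take $d'=(d_1+d_2/2+t,\ d_2/2)$, where $t$ solves
\[
\log A_\theta(d')-\log A_\theta(d)+2t\log q=0.
\]
The difference of the first two terms is $O(\log(2\theta))$ for small $t$. By continuity there is a solution $t=O(1/\omega(q))$. On $\mathcal B$ we then have
\[
|\log(w_{d'}/w_d)|\le2|t|\log(|a|/q)+Cq^{-2}.
\]
Using \eqref{sep} with any $\xi\in(1,2-2D)$ gives \eqref{goal}.

\medskip
\noindent{\bf Statement (L) when $M>s_2$.} Take $d'=(d_1/2,d_2)$, which has the same $G^0$. Here $n=o(s_1)$. If $n\le s_2$, Proposition 1(b) and \eqref{window} bound the squared distance by a multiple of
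\[
n/M=(n/s_2)(s_2/N)^\beta\le(n/N)^{\min(1,\beta)}\to0.
\]

If $n>s_2$, enlarge the record to length $ms_2$, with $m=\lceil n/s_2\rceil=o(\theta)$, and sort it by residues modulo $s_2$. The Toeplitz matrix $\Sigma^0$ of $G^0$ becomes block diagonal, with blocks $\Omega=(\rho_{d_2}(i-j))_{i,j\le m}$. Each $a\ne0$ adds $s_2$ blocks to the covariance matrix. Up to transposition they have the form $\rho_{d_1}(a)U_b$, where $U_b=(\rho_{d_2}(b+i-j))_{i,j\le m}$ and $b\ge|a|\theta-1$. We claim that
\begin{equation}\label{canon}
\|\Omega^{-1/2}U_b\Omega^{-1/2}\|_F\le Cm^{1-2d_2}\rho_{d_2}(b-m).
\end{equation}
Bounds of this order for the largest canonical correlation between distant blocks appear in Bai and Taqqu (2017).

To prove \eqref{canon}, note that $\rho_x(b)=E\,Y^b$ for $b\ge0$, where $Y$ has the Beta$(x,1-2x)$ law. Hence $U_b=E\{Y^{b-m}v\tilde v^{\top}\}$, with $v_i=Y^i$ and $\tilde v_j=Y^{m-j}$. Both vectors are monotone with entries in $[0,1]$. Summation by parts bounds their Fourier transforms by $C\min(m,|\lambda|^{-1})$. The Cauchy--Schwarz inequality in the frequency domain gives
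\[
v^\top\Omega^{-1}v=\sup_z\frac{(v^\top z)^2}{z^\top\Omega z}
\le C\int_{-\pi}^\pi\min(m,|\lambda|^{-1})^2|\lambda|^{2d_2}d\lambda\le Cm^{1-2d_2}.
\]
The same holds for $\tilde v$, and \eqref{canon} follows.

By \eqref{tv} and \eqref{canon}, the laws under $d$ and $d'$ are both within
\[
C\sqrt{s_2}\,(m/\theta)^{1-2d_2}\sum_{a\ne0}|a|^{2D-2}\le C(n/N)^{1-2d_2}
\]
of $N(0,\Sigma^0)$. This proves (L).

\medskip
\noindent{\bf Statement (U).} At the true parameter, $T=O_P(1)$. By the triangle inequality it suffices to prove the following deterministic claim. If $(d',\tau')\in K\times(0,\infty)$ is a sequence such that, for each fixed $i$,
\begin{equation}\label{match}
E_{d',\tau'}Q_i-E_{d,1}Q_i=O\{\sd_{d',\tau'}(Q_i)+\sd_{d,1}(Q_i)\},
\end{equation}
then $\psi(d')\to\psi(d)$.

Pass to a subsequence on which $d'\to d^*$, and on which each of $n_0/N$ and $\theta$ is either bounded or divergent. If $n_0/N$ is bounded, then $s_2=O(N)$, and so $n/s_2\to\infty$. There are three cases.

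\medskip
\noindent\emph{Case 1: $n_0/N\to\infty$.} Here $M\le s_2$. Let $a^*$ attain the minimum in \eqref{N}, so that $g\le h_{a^*}=o(n_0)$. Fix $\ell$. The $o(\cdot)$ and $O(\cdot)$ terms below may depend on $\ell$, but constants written $C$ do not.

Eventually $q=q_\ell$ exists and $q\le a^*$. Therefore
\begin{equation}\label{snr}
(Mq^{4-4D}/n_0)^{1/2}=o(1/\omega(q)).
\end{equation}
Write $h=qs_1-ps_2$ with $|h|=h_q$, and put $\phi=p/q\ge1$. By \eqref{dirichlet}, $q\le8\ell s_2/n_0$. It follows that
\[
q/u_2\to0,\qquad |\phi/\theta-1|\le\min\{q^{-2},1/(16\ell)\}.
\]
By \eqref{var} and \eqref{window}, the statistics (S1) have standard deviation $O(\tau'n_0^{-1/2})$ under $(d',\tau')$. Since $u_2\to\infty$, we have $G_{d'}(0)\to1$ uniformly on $K$. So \eqref{match} at lag zero gives $\tau'\to1$.

Let $j\in\{\ell,2\ell,4\ell\}$. The pairs with lag $jh$ are $(jq+iu_2,\ jp+iu_1)$, $i\in\Z$, and all of them satisfy \eqref{first}. Thus $G_d(jh)=w_d(jq,jp)\{1+\zeta_j(d)\}$, where
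\[
\zeta_j(d)=\sum_{i\ne0}\Big|1+\frac{iu_2}{jq}\Big|^{2D-2}e^{O(q^{-2})},
\]
and likewise for $d'$. Put $\Delta=D'-D$. Since $u_2/q\to\infty$, the mean value theorem gives
\[
\zeta_j(d')-\zeta_j(d)=o(|\Delta|+q^{-2}).
\]
On the other hand, \eqref{match} and \eqref{snr} give $\tau'G_{d'}(jh)/G_d(jh)=1+o(1/\omega(q))$. Define
\[
x=\log\{\tau'A_\phi(d')/A_\phi(d)\},\qquad y=V_\phi(d')-V_\phi(d).
\]
Using \eqref{three} and $\omega(q)\le Cq^2$, we obtain
\begin{equation}\label{key}
\Big|x+2\Delta\log(jq)-\frac{y}{(jq)^2}\Big|\le o\Big(\frac1{\omega(q)}+|\Delta|\Big)+\frac C{(\ell q)^4},
\qquad j=\ell,2\ell,4\ell.
\end{equation}
Subtracting the first two relations gives $|\Delta|\le o(1/\omega(q))+C(\ell q)^{-2}$. Since $\ell$ is arbitrary, $d^*_1+d^*_2=D$. This settles (a).

In (b) and (c), $\log(2\ell q)/\omega(q)=O(\log(2\theta))$. Inserting the bound on $\Delta$ in \eqref{key} gives
\[
|x|\le o(\log(2\theta))+C/\ell.
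\]
If $\theta\to\infty$, then $x=2(d'_2-d_2)\log\theta+O(1)$, and so $d^*=d$. If $\theta\to\theta_0<\infty$, letting first $n$ and then $\ell$ grow gives $A_{\theta_0}(d^*)=A_{\theta_0}(d)$. Hence $d^*$ is $d$ or its twin. This settles (b).

In (c), combine the three relations \eqref{key} with weights $1,-2,1$. This removes $x$ and $\Delta$ from the left side. Since $\omega(q)=q^2$ and $\Delta=O(q^{-2})$, it leaves $|y|\le o(1)+C\ell^{-2}$. So $V_{\theta_0}(d^*)=V_{\theta_0}(d)$, and $d^*=d$ by Proposition 2(b).

\medskip
\noindent\emph{Case 2: $n_0/N$ is bounded and $\theta\to\infty$.} Now $m\to\infty$ in (S2). Put $I=s_2(n/s_1)^\beta$. If $M>s_2$, then $I=(n/N)^\beta$; otherwise $I\ge(n/s_2)^\beta$. So $I\to\infty$. It follows that $s_2m^\beta\ge cM$. Also $n^{\max(1,\beta)}\ge IM$, so that $n_1\ge\theta^c$.

Put $\delta=n_1^{-1/2}+M^{-1/2}$. By \eqref{window}, the two mean squares in (S2) have expectations $2\{1-\rho_{d_2}(j)\}+O(\delta)$. The second differences of $\rho_{d_2}$ are square summable, so by \eqref{var} their variances are at most $C(1+m/M)/n_1\le C\delta^2$. The same holds under $(d',\tau')$ after scaling. Since
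\[
\frac{1-\rho_x(2)}{1-\rho_x(1)}=\frac2{2-x},
\]
relation \eqref{match} gives $|\tau'-1|+|d'_2-d_2|=O(\delta+\delta')=O(\theta^{-c})$. Hence $M'/M\to1$ and $m^{\beta'-\beta}\to1$, and
\begin{equation}\label{pilot}
|\tau'-1|+|d'_2-d_2|=O(\delta).
\end{equation}

Let $Q$ be the third statistic in (S2), and let $\bar\gamma$ be the autocovariance of $\bar X_t$. Averaging replaces $\rho_{d_2}(b)$ by a quantity that is at most $C(m+|b|)^{2d_2-1}$. If $n\le s_1/2$, then \eqref{var} and \eqref{window} give
\[
\mathrm{Var}(Q)\le\frac Cn\Big(m^{1-\beta}+\frac mM\Big)\le\frac C{MI}.
\]
If $n>s_1/2$, then $m\asymp\theta$. The sum of $\bar\gamma$ over $s_2$ consecutive lags starting at $h$ is then at most
\[
CM^{-1/2}\sum_a(1+|a|)^{2d_1-1}(1+|h/s_1-a|)^{2d_2-1}\le CM^{-1/2}(1+|h|/s_1)^{2D-1}.
\]
So $\mathrm{Var}(Q)\le C(s_1/n)^c/(Ms_2)$. In both cases $I\to\infty$ implies $\mathrm{Var}(Q)=o(1/M)$. The same holds under $(d',\tau')$.

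Write $E_{d,1}Q=H^0(d_2)+H^1(d_1,d_2)$, according to $G_d=G^0+G^1$. Only lags of size at most $s_1/2$ enter. By \eqref{stirling} and \eqref{pilot},
\[
\tau'H^0(d'_2)-H^0(d_2)=O(\delta m^{-\beta/2}\log m)=o(M^{-1/2}),
\]
where $m\to\infty$ and $s_2m^\beta\ge cM$ were used. Similarly,
\[
\tau'H^1(d'_1,d'_2)-H^1(d'_1,d_2)=O(\delta M^{-1/2}\log\theta)=o(M^{-1/2}).
\]
Thus \eqref{match} gives $H^1(d'_1,d_2)-H^1(d_1,d_2)=o(M^{-1/2})$. Every term of $H^1$ increases with $d_1$. The terms with $a=1$, which are present by the choice of lag, change by at least $c|d'_1-d_1|M^{-1/2}$ in total. Hence $d^*=d$.

\medskip
\noindent\emph{Case 3: $n_0/N$ and $\theta$ are bounded.} Suppose that $u_2\to\infty$ along a subsequence. For each fixed $L$, Dirichlet's theorem then gives $a\le L<u_2$ with $h_a\le s_2/L$. This implies $N=o(s_2)$, a contradiction. So we may assume that $(u_1,u_2)$ is constant.

Now $G_d$ vanishes off $g\Z$, and $j\mapsto G_d(jg)$ is the autocovariance of the model with the fixed periods $u_1,u_2$. It tends to zero uniformly on $K$, because the spectral densities form a compact subset of $L^1$. Since $n/g\to\infty$, \eqref{var} shows that each statistic in (S3) has standard deviation $o(\tau')$. By \eqref{match}, the fixed-period models with parameters $d^*$ and $d$ have proportional spectral densities. Their poles at $2\pi/u_1$ and at $0$ determine $d_1$ and $D$. Hence $d^*=d$. \qed

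\subsection*{Two lemmas on typical periods}

\begin{lemma}
Let $d\in\cD$ and $\sqrt S\le H\le S$.
\begin{itemize}
\item[(a)] For any $x$ and $R>0$, the probability that some $a$ with $0<|a|\le R$ satisfies $|a\cdot s-x|\le2H$ is at most $CR^{k-1}H/S$.
\item[(b)] For $R\ge1$,
\[
\sum_{|a|\ge R,\ |a\cdot s|\le H}w_d(a)=O_P(R^{2D-1}H/S),
\]
with a stochastic bound that does not depend on $R$.
\item[(c)] For fixed $\ep>0$,
\[
\sup_{|x|\le S}\ \sum_{|a|\ge\ep S/H,\ |a\cdot s-x|\le H}w_d(a)=O_P(H/S).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Condition on all periods except one whose coefficient is largest. This gives
\begin{equation}\label{slab}
P(|a\cdot s-x|\le2H)\le\frac{CH}{S|a|},\qquad 0<|a|\le H.
\end{equation}
Summation proves (a) for $R\le H$. For $R>H$ the bound is trivial.

The shell $r\le|a|<2r$ has total weight at most $Cr^{2D}$. By \eqref{slab} and Markov's inequality, the terms of (b) with $|a|\le S/H$ obey the stated bound.

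For larger vectors, apply (a) to each pair of periods. With probability at least $1-C\delta$, no nonzero pair $(a_i,a_j)$ of size at most $\delta S/H$ has $|a_is_i+a_js_j|\le2H$. Work on this event, and consider the vectors in the shell with $|a\cdot s-x|\le H$. Since $|a\cdot s|\le2S$, two of their coordinates satisfy $1+|a_i|\ge cr$ and $1+|a_j|\ge cr$. Fix the other coordinates. The possible pairs $(a_i,a_j)$ lie within a bounded distance of a line and are $\delta S/H$ apart. So there are at most $C\{1+rH/(\delta S)\}$ of them. Summing over the other coordinates bounds the weight of these vectors by
\[
C\{1+rH/(\delta S)\}\,r^{2D-2}.
\]
For $r\ge\ep S/H$ this is at most $C_{\ep,\delta}\,r^{2D-1}H/S$. Summation over dyadic $r$ completes (b) and proves (c).
\end{proof}

Let $\sqrt S\le n=o(S)$. Parts (a) and (b), with $R$ a small multiple of $\Lambda$, give
\begin{equation}\label{mass}
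\sum_{a\ne0,\ |a\cdot s|\le2n}w_d(a)=O_P(\Lambda^{2D-k}).
\end{equation}
Together with Proposition 1(a) and Assumption 2, this yields $\sum_{|h|<n}|\gamma(h)|=O_P(1)$. So the covariance matrix of the record has operator norm $O_P(1)$. By \eqref{var}, $\hat\gamma(h)-\gamma(h)=O_P(n^{-1/2})$ at any lag $|h|\le n/2$ chosen as a function of $s$.

\begin{lemma}
Let Assumption 2 hold, with $n=o(S)$ and $n/\sqrt S\to\infty$. For fixed $L\ge1$,
\[
\max\big\{|\gamma(b\cdot s)-w_d(b)|:\ b\in\Z^k,\ |b|\le L\Lambda,\ |b\cdot s|\le n\big\}=O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Put $W=\sqrt S\ge\sqrt n$. In \eqref{acf}, the terms with $|(a-b)\cdot s|>W$ contribute $O(1/W)$, since $G_d$ is bounded. It remains to bound the weight of the vectors $a\ne b$ with $|(a-b)\cdot s|\le W$. By Lemma 1(c), those with $|a|\ge\ep W$ have weight $O_P(1/W)$.

If $k=2$, Lemma 1(a) applied to $a-b$ shows that any other such vector exists with probability at most $C\ep+o(1)$. This proves the lemma for $k=2$.

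Let $k\ge3$ and take $\ep=1$. By Lemma 1(a), such a vector with $|a|\le2L\Lambda$ exists with probability $O(W/n)=o(1)$. So consider $2L\Lambda<|a|<W$, and let $\delta$ be the Euclidean distance from $b$ to the line spanned by $a$. Then
\begin{equation}\label{twoslab}
P\{|b\cdot s|\le n,\ |(a-b)\cdot s|\le W\}\le\frac{CW}{S|a|}\min\Big(1,\frac n{S\delta}\Big).
\end{equation}
To see this, subtract independent uniform variables on $[0,1]$ from the periods. The result is uniform on $[S,2S]^k$, and the two slabs widen only by constant factors. The normals $b$ and $a-b$ span a parallelogram of area at least $\delta|a|$, and $|a-b|\ge|a|/2$. Comparing volumes gives \eqref{twoslab}.

For $1\le\delta\le C\Lambda$, at most $C\Lambda\delta^{k-1}$ vectors with $|b|\le L\Lambda$ lie within $\delta$ of the line. So the minimum in \eqref{twoslab}, summed over $b$, is at most $C\Lambda+C\Lambda^{k-1}n/S\le C\Lambda$. The expected remaining weight, summed over all $b$, is therefore at most
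\[
\frac{C\Lambda}W\sum_{|a|>\Lambda}\frac{w_d(a)}{|a|}\le\frac{C\Lambda^{2D}}W
=Cn^{-1/2}\Lambda^{2D-(k-1)/2}\le Cn^{-1/2}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem 2}

Since $r_n\ge Sn^{-3/2}$, the condition $r_n\to0$ implies $n/\sqrt S\to\infty$. Let $a$ be chosen as a function of $s$, with $|a|=O_P(\Lambda)$ and $|a\cdot s|\le n/2$. Then $1/w_d(a)=O_P(\Lambda^{k-2D})$, and Lemma 2 gives
\begin{equation}\label{logacf}
\log|\hat\gamma(a\cdot s)|=\log w_d(a)+O_P(r_n).
\end{equation}

(a) We first show that $R=O_P(\Lambda)$ in \eqref{design}. For $\sqrt S\le H\le S$, the symmetric convex body
\[
\mathcal K_H=\{x\in\mathbb R^k:\ |x|\le(S/H)^{1/(k-1)},\ |x\cdot s|\le H\}
\]
has volume at least $c$. Minkowski's second theorem (Cassels, 1959) states that its successive minima with respect to $\Z^k$ satisfy $\lambda_1\cdots\lambda_k\,\mathrm{vol}(\mathcal K_H)\le2^k$. By Lemma 1(a), $\lambda_1\ge\ep$ with probability at least $1-C\ep^{k-1}$. On that event $\lambda_k\le C\ep^{1-k}$. Rounding the coefficients of a point with respect to $k$ independent lattice vectors in $\lambda_k\mathcal K_H$ shows that every translate of $\mu\mathcal K_H$ meets $\Z^k$, where $\mu$ depends only on $\ep$ and $k$.

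Take $H=n/(2\mu)$ and apply this at the points $(RSy^j_i/s_i)_{i\le k}$, which are orthogonal to $s$. We obtain integer vectors within $C_\ep\Lambda$ of these points, with lags at most $n/2$ in absolute value. So \eqref{design} can be met whenever $R\ge2C_\ep\Lambda/\eta$. Thus $R=O_P(\Lambda)$, and \eqref{logacf} holds for each $a^j$.

By \eqref{stirling} and \eqref{design}, the map
\[
d\mapsto\big(\log w_d(a^j)-\log w_d(a^0)\big)_{j=1}^k
\]
has Jacobian $J+O(\eta)$ throughout the convex set $\cD$. For small $\eta$ it therefore has a Lipschitz inverse, with a constant depending only on $J$. The least squares residuals at $\tilde d$ are no larger in norm than those at $d$, which are $O_P(r_n)$. Hence $\tilde d-d=O_P(r_n)$.

(b) Dirichlet's theorem gives $q\le16\Lambda$, and Lemma 1(a) gives $q\to\infty$ in probability. Apply \eqref{logacf} to $j(q,-p)$ for $j=0,1,2,4$, and compare \eqref{reg2} with \eqref{three}. With $\delta=r_n+q^{-4}$, we get
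\[
\tilde D-D=O_P(\delta),\qquad
\log\frac{\tilde A}{A_{p/q}(d)}=O_P(\delta\log q),\qquad
\tilde V-V_{p/q}(d)=O_P(\delta q^2).
\]
The first error tends to zero if $r_n\to0$, and all three do if $\Lambda^2r_n\to0$. The ratio $p/q$ is bounded, and it stays away from $1$ in probability. Proposition 2(b) and compactness now give $\tilde d\to d$.

(c) Choose $\delta>0$ such that $d^\pm=d\pm2\delta(e_i-e_j)$ lie in $\cD$. By \eqref{stirling}, the derivative of $\log w_d(a)$ in the direction $e_i-e_j$ is $2\log\{(1+|a_i|)/(1+|a_j|)\}+O(1)$. Hence, for $|t|\le\delta$,
\[
|w_{d+t(e_i-e_j)}(a)-w_d(a)|\le C|t|\{w_{d^+}(a)+w_{d^-}(a)\}.
\]
The left side vanishes at $a=0$, and $d^\pm$ have the same sum $D$. The first bound follows from Proposition 1(b) and \eqref{mass}. The second follows in the same way from $0\le w_{d/2}\le w_d$.

Let $k=2$. By Lemma 1(a), with probability at least $1-C\ep$ every $a\ne0$ with $|a\cdot s|<n$ has $|a|\ge\ep\Lambda$. For these vectors \eqref{three} gives
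\[
|\log\{w_{\bar d}(a)/w_d(a)\}|\le C\{|a|^{-2}+n/(S|a|)\}\le C_\ep\Lambda^{-2},
\]
and the third bound follows as before. The twin stays away from $d$ in probability, because $s_1/s_2$ has a continuous limit law and $\bar d=d$ for at most one ratio.

Finally, a record with $n<\sqrt S$ is part of one of length $\lceil\sqrt S\rceil$, for which $r_n\to\infty$. \qed

\subsection*{Proof of Theorem 3}

Put $z=\Lambda^{2D-k}$, so that $(\log n/n)^{1/2}=o(z)$. The covariance matrix of the record has operator norm $O_P(1)$. The tail bound for Gaussian quadratic forms (Rudelson and Vershynin, 2013) and a union bound give
\[
\max_{0\le h\le n/2}|\hat\gamma(h)-\gamma(h)|=O_P\{(\log n/n)^{1/2}\}=o_P(z).
\]
Fix a large $L$. Call $a$ \emph{short} if $|a|\le L\Lambda$ and $|a\cdot s|\le n$. By Lemma 1(a), with probability tending to one, the lags of distinct short vectors (including zero) are more than $2\sqrt S$ apart, and none lies within $\sqrt S$ of $n/4$. By \eqref{slab}, the probability that some nonzero short vector has a coordinate below a fixed bound in absolute value is $O(\log\Lambda/\Lambda)=o(1)$.

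By \eqref{acf}, Assumption 2 and Lemma 1(b), uniformly for $\sqrt n\le h\le n/4$,
\begin{equation}\label{peak}
\hat\gamma(h)=w_d(a)\varrho(h-a\cdot s)+O_P(L^{2D-1}z)+o_P(z).
\end{equation}
Here $a$ is the nonzero short vector whose lag is within $\sqrt S$ of $h$, and the first term is absent if there is none. The lag of such a vector lies in $[\sqrt n,n/4]$.

For a suitable constant $C$, the body $\{|x|\le C\Lambda,\ |x\cdot s|\le n/4\}$ has volume above $2^k$. By Minkowski's first theorem it contains a nonzero integer vector. This vector is short and has weight at least $cz$, with $c$ independent of $L$. After a change of sign, its lag lies in $[\sqrt n,n/4]$. So for large $L$, with probability close to one, \eqref{peak} at $\hat h$ involves a vector $a$ with $w_d(a)\ge cz/2$.

The inequality $\hat\gamma(\hat h)\ge\hat\gamma(a\cdot s)$ now gives
\[
1-\varrho(\hat h-a\cdot s)=O_P(L^{2D-1})+o_P(1).
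\]
A summable autocorrelation function has $\sup_{u\ne0}\varrho(u)<1$. Thus $\hat h=a\cdot s$, with limiting probability tending to one as $L\to\infty$. On this event, Lemma 2 applied to $a$ and $2a$ gives
\[
Z=\log_2\{w_d(a)/w_d(2a)\}+o_P(1).
\]
All coordinates of $a$ diverge, so \eqref{stirling} gives $Z\to k-2D$. This limit lies strictly between $k-1$ and $k$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Alomari, H. M., Ayache, A., Fradon, M. and Olenko, A. (2018). Estimation of seasonal long-memory parameters. arXiv:1805.11905.
\item Arteche, J. and Robinson, P. M. (2000). Semiparametric inference in seasonal and cyclical long memory processes. \emph{J. Time Ser. Anal.} 21, 1--25.
\item Bai, S. and Taqqu, M. S. (2017). On the validity of resampling methods under long memory. \emph{Ann. Statist.} 45, 2365--2399.
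\item Box, G. E. P. and Jenkins, G. M. (1970). \emph{Time Series Analysis: Forecasting and Control}. Holden-Day.
\item Cassels, J. W. S. (1959). \emph{An Introduction to the Geometry of Numbers}. Springer.
\item Chan, K.-S. and Tsai, H. (2012). Inference of seasonal long-memory aggregate time series. arXiv:1211.5513.
\item Giraitis, L. and Leipus, R. (1995). A generalized fractionally differencing approach in long-memory modeling. \emph{Lithuanian Math. J.} 35, 53--65.
\item Hassler, U. (1994). (Mis)specification of long memory in seasonal time series. \emph{J. Time Ser. Anal.} 15, 19--30.
\item Hosking, J. R. M. (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.
\item Hyndman, R. J. and Kostenko, A. V. (2007). Minimum sample size requirements for seasonal forecasting models. \emph{Foresight} 6, 12--15.
\item Palma, W. and Chan, N. H. (2005). Efficient estimation of seasonal long-range-dependent processes. \emph{J. Time Ser. Anal.} 26, 863--892.
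\item Porter-Hudak, S. (1990). An application of the seasonal fractionally differenced model to the monetary aggregates. \emph{J. Amer. Statist. Assoc.} 85, 338--344.
\item Ray, B. K. (1993). Long-range forecasting of IBM product revenues using a seasonal fractionally differenced ARMA model. \emph{Int. J. Forecasting} 9, 255--269.
\item Reisen, V. A., Palma, W., Arteche, J. and Zamprogno, B. (2010). Seasonal fractional long-memory processes. A semiparametric estimation approach. arXiv:1011.5631.
\item Robinson, P. M. (1994). Time series with strong dependence. In \emph{Advances in Econometrics: Sixth World Congress}, Vol. 1. Cambridge University Press.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\item Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
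\end{list}

\end{document}
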